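# The Limits of Averaging for Robust One-bit Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimator of Zhu & Gu (2015) recovers a signal in $\mathbb R^d$ with $s_1$ strong and $s_2$ weak entries to error $\epsilon$ from $O((s_1+s_2\log d)/\epsilon^2)$ Gaussian one-bit measurements. It reads the data only through a sample average. We study all estimators that see only a $B$-bit sum of arbitrary features of the $n$ samples. Let $s=s_1+s_2\le d/64$ and $D=s_1+s_2\log(d/s_2)$. Suppose that the link is monotone and bounded away from $\pm1$, as it is under random sign flips. For large $n$, small $\epsilon$ and $s_1\ge n^\delta$, we prove that every such estimator needs $n=\Omega(D/\epsilon^2)$ unless $B\ge n^{-\delta}dD/\epsilon$. The same holds up to logarithmic factors whenever $s_1\ge1000\log n$. Under sign flips, $\widetilde O(s/\epsilon)$ raw samples suffice, and they fit in $\widetilde O(ds/\epsilon)$ bits. In this regime, therefore, a sum cannot substantially improve on Zhu & Gu until it is nearly large enough to hold those samples.

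## 1. Introduction

One-bit compressed sensing (Boufounos & Baraniuk, 2008) asks for a sparse unit vector $\mathbf x^*\in\mathbb R^d$, given noisy signs $y_i$ of the linear measurements $\langle\mathbf u_i,\mathbf x^*\rangle$. Many estimators first form the average

$$\mathbf v=\frac1n\sum_{i=1}^n y_i\mathbf u_i$$

and never return to the data. Progress along this line has come from better ways of processing $\mathbf v$. For $s$-sparse signals, Plan & Vershynin (2013) proved a sample complexity of $O(s\log d/\epsilon^4)$, and Zhang et al. (2014) obtained $O(s\log d/\epsilon^2)$. Zhu & Gu (2015) then used a nonconvex penalty to remove the logarithm for the strong entries.

How much further can this approach go? Minimax bounds do not settle the question. Under random sign flips, the noise used in the experiments of Zhu & Gu, $\widetilde O(s/\epsilon)$ samples are enough for a decoder that keeps the data. (Here $\widetilde O$ hides logarithmic factors.) One might hope to approach this rate gradually by adding second moments, higher moments, random features or hash tables to $\mathbf v$. All of these are *additive sketches*: sums of one term per sample. Such summaries can be merged across sensors, and a sample can be removed by subtraction.

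We show that the improvement is not gradual. Our contributions, for Gaussian measurements and $d\ge64s$, are as follows.

- For monotone links bounded away from $\pm1$ and $s_1\ge n^\delta$, we prove that a $B$-bit additive sketch needs $n=\Omega(D/\epsilon^2)$ or $B\ge n^{-\delta}dD/\epsilon$. The link may be known and the decoder may use unlimited computation. The vector $\mathbf v$ takes only $\widetilde O(d)$ bits.
- We prove the same dichotomy up to logarithmic factors for $s_1\ge1000\log n$. We also treat nonmonotone links, at the cost of the factor $1/\epsilon$ in the bit threshold.
- For sign flips, we show that both thresholds are nearly attained. We also show that the barrier disappears if the features may be changed once, halfway through the data.

Section 2 discusses earlier work. Section 3 sets up the framework, and Section 4 proves the lower bound. Section 5 gives the matching examples, and Section 6 concludes.

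## 2. Related Work

Besides the estimators above, those of Plan et al. (2017) and Shen (2020) are functions of $\mathbf v$. The generalized Lasso (Plan & Vershynin, 2016) also uses the sample covariance. Thrampoulidis et al. (2015) computed its asymptotic error, which gives a lower bound for that one estimator.

For unrestricted decoders, lower bounds of order $\epsilon^{-2}$ are known when Gaussian noise is added before quantization (Plan et al., 2017; Dirksen & Mendelson, 2018). They cannot extend to sign flips, where empirical risk minimization needs only $\widetilde O(s/\epsilon)$ samples (Massart & Nédélec, 2006). Without noise, the lower bound is of order $s/\epsilon$ (Jacques et al., 2013; Acharya et al., 2017), and iterative hard thresholding attains it up to logarithms (Matsumoto & Mazumdar, 2022). Chen et al. (2026) give lower bounds for approximately sparse signals.

Learning from averaged features is studied in compressive learning (Gribonval et al., 2020) and through polynomial approximate sufficient statistics (Huggins et al., 2017). Memory lower bounds are known for several streaming problems (Steinhardt & Duchi, 2015; Sharan et al., 2019; Brown et al., 2022). A bound for general streaming algorithms cannot imply ours, because a streaming algorithm with $\widetilde O(d)$ bits beats our bound (Section 5.3).

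Closest in spirit is the work of Dagan & Feldman (2020). They use moment matching to prove lower bounds for learning large-margin halfspaces without interaction, under worst-case input distributions. In their models, averages are perturbed adversarially, or each sample is privatized or compressed. Our sums are exact and may be long enough to encode many whole samples. We know of no earlier lower bound of order $\epsilon^{-2}$ for all additive sketches under sign flips.

Two ideas in our proof are borrowed. The near-orthogonality of moment-matched functions along different directions is due to Diakonikolas et al. (2017). The use of a signal-independent mixture component to conceal one sample follows the privacy blanket of Balle et al. (2019). The new step is Lemma 4.1, which shows that an *arbitrary* short sum conceals all but a few samples.

## 3. The Proposed Framework

### 3.1. Background

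We use the model of Plan & Vershynin (2013). The samples $Z_i=(\mathbf u_i,y_i)$ are independent, with $\mathbf u_i\sim N(0,\mathbf I_d)$, $y_i\in\{\pm1\}$ and

$$\mathbb E[y_i\mid\mathbf u_i]=\theta(\langle\mathbf u_i,\mathbf x^*\rangle).$$

The measurable function $\theta$ is the link. Put $\gamma=\mathbb E[\theta(g)g]$ for a standard normal $g$, and $\beta=\sup|\theta|$. Flipping each sign with probability $p<1/2$ gives $\theta=\beta\,\mathrm{sign}$, with $\beta=1-2p$ and $\gamma=\beta\sqrt{2/\pi}$.

Let $\mathcal X(s_1,s_2)$ be the set of unit vectors whose support can be split into two parts:

- at most $s_1$ *strong* entries, each of magnitude at least $1/(2\sqrt{s_1})$;
- at most $s_2$ *weak* entries, of any magnitude.

This requirement on strong entries is within a factor of two of the most demanding one possible for $s_1$ entries. We write

$$s=s_1+s_2,\qquad D=s_1+s_2\log(d/s_2),$$

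with $D=s_1$ if $s_2=0$. Logarithms are natural.

In Sections 3 and 4 we fix $\kappa\in(0,1/2)$ and assume $0<\beta\le1-2\kappa$. The positive constants $c,C$ in these sections depend only on $\kappa$.

Let $\mu$ denote standard Gaussian measure, on $\mathbb R^d$ or on a subspace. For $F:\mathbb R^d\to[-1,1]$, let $P_F$ be the law of $(\mathbf u,y)$ with $\mathbf u\sim\mu$ and $\mathbb E[y\mid\mathbf u]=F(\mathbf u)$. It has density $1+yF(\mathbf u)$ with respect to $P_0$, under which the label is a fair coin. If $|F|,|F'|\le1-\kappa$, then

$$P_F=\kappa P_0+(1-\kappa)P_{F/(1-\kappa)},\tag{3.1}$$

and comparison with the $\chi^2$ divergence gives

$$\mathrm{KL}(P_F\|P_{F'})\le\int\frac{(F-F')^2}{1-F'^2}\,d\mu\le\frac1\kappa\int(F-F')^2\,d\mu.\tag{3.2}$$

### 3.2. Additive Sketches

**Definition 3.1.** *A $B$-bit additive sketch is a statistic*

$$T=\sum_{i=1}^n\phi_i(Z_i),$$

*where the $\phi_i$ are measurable maps into an abelian group with at most $2^B$ elements. A $B$-bit additive estimator is any function of $T$. The maps and the decoder may share randomness that is independent of the data.*

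The decoder sees the measurement vectors only through $T$. Some limit on precision is necessary, since a single real number could encode the entire data set.

The definition covers the averages of any $M$ real features with second moments at most one. Put $\Lambda=(nM)^3$. Clip each value at $\pm\Lambda$, round it to a multiple of $1/\Lambda$, and add the corresponding integers modulo $2n\Lambda^2+1$. This takes $O(M\log(nM))$ bits. With probability at least $1-(nM)^{-5}$ nothing is clipped, and then each average is accurate to $1/\Lambda$. In particular, $\mathbf v$ takes $O(d\log(nd))$ bits.

### 3.3. A Smooth Surrogate for the Link

The rate $1/\epsilon$ comes from the jump of the sign function. We now construct a Lipschitz substitute with the same low-order moments.

Let $h_k$ be the orthonormal Hermite polynomials. We use two standard facts (O'Donnell, 2014). First, standard normals $g,g'$ with correlation $\rho$ satisfy $\mathbb E[h_k(g)\mid g']=\rho^kh_k(g')$. Second, a polynomial $p$ of degree at most $K$ satisfies $\|p\|_4\le3^{K/2}\|p\|_2$ in Gaussian norms. By Hölder's inequality, it then satisfies $\|p\|_2\le3^K\|p\|_1$.

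**Lemma 3.2.** *Let $\vartheta:\mathbb R\to[-\beta,\beta]$ be measurable and let $K\ge2$ be an integer. There is a function $\widetilde\vartheta(t,b)$ such that*

1. *$|\widetilde\vartheta|\le1-\kappa$ and $|\partial_b\widetilde\vartheta|\le C\beta\sqrt K$;*
2. *the residual $f(t,b)=\vartheta(t+b)-\widetilde\vartheta(t,b)$ satisfies $\mathbb E[f(g,b)h_k(g)]=0$ for all $b$ and all $k<K$;*
3. *if $\vartheta$ is monotone, then $\int|\partial_b\widetilde\vartheta(t,b)|\,db\le3\beta$ for all $t$.*

*Proof.* In this proof $\|\cdot\|_1$ refers to Lebesgue measure. Let $\Phi_\Omega$ be the Fejér kernel, the probability density with Fourier transform $(1-|\xi|/\Omega)_+$. With $\lambda=1+4/\kappa$, form the de la Vallée Poussin kernel

$$A=\frac{\lambda\Phi_{\lambda\Omega}-\Phi_\Omega}{\lambda-1}.$$

It is even, and its Fourier transform equals one on $[-\Omega,\Omega]$. Also $\|A\|_1\le1+\kappa/2$ and $\|A'\|_1\le C\Omega$.

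Fix an integrable $\omega$ whose Fourier transform equals $1/(\mathrm i\xi)$ for $|\xi|\ge1$. Any smooth extension to $[-1,1]$ yields one, because the extension and its derivative are square integrable. Put $\omega_\Omega(t)=\omega(\Omega t)$. Comparing Fourier transforms shows that, for every Schwartz function $\psi$,

$$\psi-A*\psi=\omega_\Omega^{*K}*(\psi^{(K)}-A*\psi^{(K)}).$$

Apply this to $\psi_k=h_k\varphi$, where $\varphi$ is the normal density. We have $\|\psi_k\|_1\le1$ and $\psi_k'=-\sqrt{k+1}\,\psi_{k+1}$. So for $k\le K$, the function $R_k=\psi_k-A*\psi_k$ satisfies

$$\|R_k\|_1\le3\Big(\frac{\|\omega\|_1\sqrt{2K}}{\Omega}\Big)^K\le\eta:=\frac{\kappa}{2K3^K},$$

provided that $\Omega$ is a large enough constant times $\sqrt K$. Fix such an $\Omega$.

By the norm comparison for polynomials and the Hahn–Banach theorem, there are functions $\chi_k$ with $|\chi_k|\le3^K$ and $\mathbb E[\chi_k(g)h_j(g)]=\mathbf 1\{j=k\}$ for $j,k<K$. Define

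$$c_k(b)=\int\vartheta(t+b)R_k(t)\,dt,\qquad\widetilde\vartheta(t,b)=(A*\vartheta)(t+b)+\sum_{k<K}c_k(b)\chi_k(t).$$

Since $A$ is even, $c_k(b)$ is the $k$th Hermite coefficient of $(\vartheta-A*\vartheta)(\cdot+b)$. This proves (2).

For $k<K$ we have $|c_k|\le\beta\eta$ and $|c_k'|=\sqrt{k+1}\,|c_{k+1}|\le\sqrt K\beta\eta$. Hence $|\widetilde\vartheta|\le\beta(1+\kappa)\le1-\kappa$ and $|\partial_b\widetilde\vartheta|\le\beta\|A'\|_1+\beta\sqrt K$. This proves (1).

If $\vartheta$ is monotone, its total variation is at most $2\beta$. The total variations of $A*\vartheta$ and $c_k$ are then at most $2\beta\|A\|_1$ and $2\beta\eta$. This proves (3). □

The residual is nearly uncorrelated with any fixed test function when it is placed along a random direction.

**Lemma 3.3.** *Let $W$ be an $m$-dimensional space with a fixed orthonormal basis. Let $\mathbf a$ be uniform among the vectors with coordinates $\pm m^{-1/2}$ in this basis. For every $b$ and every bounded measurable $r:W\to\mathbb R$,*

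$$\mathbb E_{\mathbf a}\Big|\int r(\mathbf g)f(\langle\mathbf g,\mathbf a\rangle,b)\,d\mu(\mathbf g)\Big|\le2(K/m)^{K/4}\|r\|_\infty.$$

*Proof.* Write $f_{\mathbf a}=f(\langle\cdot,\mathbf a\rangle,b)$. Since $|f|\le2$, Lemma 3.2(2) gives $|\int f_{\mathbf a}f_{\mathbf a'}\,d\mu|\le4|\langle\mathbf a,\mathbf a'\rangle|^K$. The left side of the claim equals $\int r\,\mathbb E_{\mathbf a}[\sigma_{\mathbf a}f_{\mathbf a}]\,d\mu$ for suitable signs $\sigma_{\mathbf a}$. By Cauchy–Schwarz, it is at most $2\|r\|_\infty(\mathbb E|\langle\mathbf a,\mathbf a'\rangle|^K)^{1/2}$, where $\mathbf a'$ is an independent copy of $\mathbf a$. Khintchine's inequality bounds this moment by $(K/m)^{K/2}$. □

## 4. Main Results

We first show that a short sum cannot distinguish the link from its surrogate, except on a small set of measurement vectors. We then bound the information that the sum carries about the signal.

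### 4.1. Replacing the Link Inside a Sketch

A sketch can devote its bits to storing some samples exactly, so an exceptional set is unavoidable. The next lemma bounds its size. The bound is shared among orthogonal subspaces, and this produces the factor $d$ in our bit threshold.

**Lemma 4.1.** *Let $T$ be a $B$-bit additive sketch with deterministic maps. Let $W_0,W_1,\dots,W_L$ be mutually orthogonal subspaces of $\mathbb R^d$, and let $J\ge1$ be an integer. There are sets $E_{i\ell}\subset\mathbb R^d$ with*

$$\sum_{i=1}^n\sum_{\ell=1}^L\mu(E_{i\ell})\le\frac{4BJ}{\kappa}\tag{4.1}$$

*for which the following holds.*

*Fix $\ell\ge1$, and write $\mathbf g$ and $\boldsymbol\xi$ for the projections of $\mathbf u$ on $W_\ell$ and $W_0$. Let $F^a,\widetilde F^a$ be functions of $(\mathbf g,\boldsymbol\xi)$, bounded in absolute value by $1-\kappa$ and indexed by a random variable $a$ with finite range. Suppose that for all $\boldsymbol\xi$ and all bounded measurable $r$,*

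$$\mathbb E_a\Big|\int r(\mathbf g)(F^a-\widetilde F^a)(\mathbf g,\boldsymbol\xi)\,d\mu(\mathbf g)\Big|\le\tau\|r\|_\infty.\tag{4.2}$$

*Let $H_i^a$ equal $F^a$ on $E_{i\ell}$ and $\widetilde F^a$ elsewhere. Then the total variation distance between the laws of $T$ under $P_{F^a}^{\otimes n}$ and under $\bigotimes_iP_{H_i^a}$, averaged over $a$, is at most $n(2^{-J}+4J\tau)$.*

*Proof.* The sets are defined from samples $Z_1,\dots,Z_n$ drawn independently from $P_0$, so they do not depend on the signal. Let $\mathbf g_{i\ell}$ and $\boldsymbol\xi_i$ be the projections of $\mathbf u_i$ on $W_\ell$ and $W_0$, and put $\zeta_i=(\boldsymbol\xi_i,y_i)$. For $V\subset[n]$, put $N_V=\sum_{j\in V}\phi_j(Z_j)$.

*Step 1: few samples are exposed.* The vectors $\mathbf g_{i\ell}$ are mutually independent, and they are independent of $\zeta=(\zeta_i)_i$. The chain rule for mutual information therefore gives, for every $V$,

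$$\sum_{i\in V}\sum_\ell I(\mathbf g_{i\ell};N_V\mid\zeta_i)\le\sum_{i\in V}\sum_\ell I(\mathbf g_{i\ell};N_V,\zeta)\le I\big((\mathbf g_{i\ell})_{i,\ell};N_V\mid\zeta\big)\le B.\tag{4.3}$$

Fix $(i,\ell)$ and a set $V$ not containing $i$. For a group element $t$, let

$$p_V(t)=\Pr(N_{V\cup\{i\}}=t\mid\mathbf g_{i\ell},\zeta_i),\qquad\bar p_V(t)=\Pr(N_{V\cup\{i\}}=t\mid\zeta_i).$$

Say that $V$ *exposes* $(i,\ell)$ if $p_V(t)>e^2\bar p_V(t)$ at the realized value $t=N_{V\cup\{i\}}$.

The quantity $p\log(p/\bar p)-p+\bar p$ is nonnegative, and it is at least $p$ when $p>e^2\bar p$. Summing over $t$ and taking expectations gives

$$\Pr(V\text{ exposes }(i,\ell))\le I(\mathbf g_{i\ell};N_{V\cup\{i\}}\mid\zeta_i).$$

Now let $V$ contain each index independently with probability $\kappa/J$. The event $i\in V$ is independent of $V\setminus\{i\}$, so averaging (4.3) yields

$$\sum_{i,\ell}\Pr(V\setminus\{i\}\text{ exposes }(i,\ell))\le BJ/\kappa.\tag{4.4}$$

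*Step 2: amplification.* Partition $[n]$ into classes $C_1,\dots,C_J$. Let $O$ be a random set that contains each index independently with probability $\kappa$, and put $V_{ij}=(O\cap C_j)\setminus\{i\}$. Define

$$q_{i\ell}(z)=\frac1J\sum_{j=1}^J\Pr(V_{ij}\text{ exposes }(i,\ell)\mid Z_i=z).$$

If the indices are assigned to classes independently and uniformly, each $O\cap C_j$ has the law of $V$ in (4.4). We can therefore fix a partition with $\sum_{i,\ell}\int q_{i\ell}\,dP_0\le BJ/\kappa$. Set

$$E_{i\ell}=\{\mathbf u:q_{i\ell}(\mathbf u,y)>1/2\text{ for some }y\in\{\pm1\}\}.$$

Markov's inequality gives (4.1).

Given $Z_i$, the $J$ exposure events involve disjoint sets of indices, so they are independent. If $\mathbf u_i\notin E_{i\ell}$, the mean of their probabilities is at most $1/2$. By the arithmetic–geometric mean inequality, all of them occur with probability at most $2^{-J}$.

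*Step 3: replacement.* Change the laws of the samples from $P_{F^a}$ to $P_{H_i^a}$ one at a time, and consider the $i$th change. By (3.1), we may generate the other samples so that those indexed by $O_i=O\setminus\{i\}$ have law $P_0$. Given $O_i$, the samples outside $O_i\cup\{i\}$ add an independent term to $T$. This term has the same law before and after the change, so it cannot increase total variation. The change therefore costs at most

$$\frac12\,\mathbb E_{O_i}\sum_t\Big|\mathbb E\big[y_i(F^a-\widetilde F^a)(\mathbf g_{i\ell},\boldsymbol\xi_i)\,\mathbf 1\{\mathbf u_i\notin E_{i\ell},\ N_{O_i\cup\{i\}}=t\}\,\big|\,O_i\big]\Big|,\tag{4.5}$$

where all samples inside the expectation have law $P_0$.

By Step 2, the event that every $V_{ij}$ exposes $(i,\ell)$ contributes at most $2^{-J}$ to (4.5). For its complement, condition on $O_i$ and $\zeta_i$. Let $r_t(\mathbf g)$ be the conditional probability, given also $\mathbf g_{i\ell}=\mathbf g$, that

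$$\mathbf u_i\notin E_{i\ell},\qquad N_{O_i\cup\{i\}}=t,\qquad\text{and some }V_{ij}\text{ does not expose }(i,\ell).$$

Drop the first condition, take a union bound over $j$, and sum over the value $t'$ of $N_{V_{ij}\cup\{i\}}$. Only values with $p_{V_{ij}}(t')\le e^2\bar p_{V_{ij}}(t')$ contribute, so

$$r_t(\mathbf g)\le\sum_{j=1}^J\sum_{t'}e^2\,\bar p_{V_{ij}}(t')\Pr(N_{O_i\setminus V_{ij}}=t-t')=e^2J\,\bar p_{O_i}(t).$$

The right side does not depend on $\mathbf g$, and $r_t$ does not depend on $a$. By (4.2), the rest of (4.5) has mean at most $\frac12e^2J\tau\sum_t\bar p_{O_i}(t)\le4J\tau$. Summing over $i$ finishes the proof. □

### 4.2. Sample Complexity of Additive Estimators

We can now state the lower bound. The parameter $K$ is the number of matched moments. A larger $K$ costs a little in the sample threshold and, until $K$ is of order $\log n$, requires fewer strong entries.

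**Theorem 4.2.** *There are $c>0$ and $n_0$, depending only on $\kappa$, with the following property. Let $n\ge n_0$, let $K$ be an integer with $2\le K\le\log n$, and put $m=\lceil Kn^{5/K}\rceil$. Assume that*

$$0<\beta\le1-2\kappa,\qquad s_1\ge2m,\qquad d\ge64s,\qquad0<\epsilon\le1/12.$$

*Suppose that a $B$-bit additive estimator satisfies $\|\widehat{\mathbf x}-\mathbf x^*\|_2\le\epsilon$ with probability at least $2/3$ for every $\mathbf x^*\in\mathcal X(s_1,s_2)$.*

*(1) If $\theta$ is monotone, then*

$$n\ge\frac{cD}{\sqrt K\,\beta^2\epsilon^2}\qquad\text{or}\qquad B\ge\frac{c\,d}{m\log^2n}\cdot\frac{D}{\beta^2\epsilon}.$$

*(2) For an arbitrary $\theta$,*

$$n\ge\frac{cD}{K\beta^2\epsilon^2}\qquad\text{or}\qquad B\ge\frac{c\,d}{m\log^2n}\cdot\frac{D}{\beta^2}.$$

*Proof.* We use random signals $\mathbf x^*=(\mathbf a+\mathbf w)/\sqrt2$. The part $\mathbf a$ hides the fine structure of the link from the sketch. The part $\mathbf w$ is what the decoder must identify.

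*Step 1: the vector $\mathbf a$.* Let $q$ be the largest power of two with $mq\le s_1/2$. Take $\lfloor d/(2mq)\rfloor$ disjoint groups of coordinates, each made of $m$ blocks of size $q$. Choose a group and a normalized row of the $q\times q$ Hadamard matrix. Placing this row on each block in turn gives $m$ orthonormal vectors.

The spans obtained from all such choices are mutually orthogonal $m$-dimensional spaces $W_1,\dots,W_L$, with $L\ge d/(4m)$. Choose $\ell$ uniformly, and then choose $\mathbf a\in W_\ell$ as in Lemma 3.3. The vector $\mathbf a/\sqrt2$ has $mq\le s_1/2$ nonzero entries, each of magnitude at least $1/\sqrt{s_1}$.

*Step 2: the vector $\mathbf w$.* Let $W_0$ be spanned by the unused coordinates, of which there are at least $d/2$. Put $k=\lfloor s_1/4\rfloor$, and let $\mathbf e\in W_0$ be a unit vector with $2k$ equal nonzero entries. We construct a set $\mathcal P$ of unit vectors in $W_0$, orthogonal to $\mathbf e$, with pairwise distances at least one and

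$$\log|\mathcal P|\ge cD.$$

- If $s_1\ge D/2$, use the vectors $(\boldsymbol\sigma,-\boldsymbol\sigma)/\sqrt{2k}$ on the support of $\mathbf e$. Here $\boldsymbol\sigma$ ranges over a code in $\{\pm1\}^k$ with distance at least $k/4$. The Gilbert–Varshamov bound provides at least $e^{k/8}$ words.
- Otherwise, take $s_2$ further blocks of $Q=\lfloor d/(4s_2)\rfloor\ge16$ coordinates. Put the value $s_2^{-1/2}$ on one coordinate in each block, according to a $Q$-ary code with distance at least $s_2/2$. The same bound provides at least $(Q/4)^{s_2/2}$ words.

Let $\rho=3\epsilon\le1/4$ and $\mathbf w=\sqrt{1-\rho^2}\,\mathbf e+\rho\mathbf p$, with $\mathbf p$ uniform in $\mathcal P$. On the support of $\mathbf e$, the entries of $\mathbf w/\sqrt2$ are at least $(\sqrt{1-\rho^2}-\rho)/\sqrt{4k}\ge1/(2\sqrt{s_1})$. Hence $\mathbf x^*\in\mathcal X(s_1,s_2)$.

For fixed $\mathbf a$, distinct signals are at distance at least $\rho/\sqrt2>2\epsilon$. So $\mathbf w$ can be identified from $(T,\ell,\mathbf a)$ with probability at least $2/3$. Our prior does not depend on the estimator, so we may fix the estimator's randomness and keep this average success probability.

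*Step 3: passing to the surrogate.* Apply Lemma 3.2 to $\vartheta(t)=\theta(t/\sqrt2)$, and define

$$F^{\mathbf a,\mathbf w}(\mathbf u)=\vartheta(\langle\mathbf u,\mathbf a\rangle+\langle\mathbf u,\mathbf w\rangle),\qquad\widetilde F^{\mathbf a,\mathbf w}(\mathbf u)=\widetilde\vartheta(\langle\mathbf u,\mathbf a\rangle,\langle\mathbf u,\mathbf w\rangle).$$

For fixed $\ell$ and $\mathbf w$, Lemma 3.3 gives (4.2) with $\tau=2n^{-5/4}$. Apply Lemma 4.1 with $J=\lceil2\log_2n\rceil$, and call the resulting functions $H_i^{\mathbf a,\mathbf w}$. The total variation error is $O(n^{-1/4}\log n)$. For large $n$, the success probability is therefore still at least $1/2$ when sample $i$ has law $P_{H_i^{\mathbf a,\mathbf w}}$.

Apply Fano's inequality conditionally on $(\ell,\mathbf a)$, bounding mutual information by the average pairwise divergence. By (3.2),

$$\frac12\log|\mathcal P|\le\log2+\frac1\kappa\,\mathbb E\sum_{i=1}^n\Big[\int(\widetilde F^{\mathbf a,\mathbf w}-\widetilde F^{\mathbf a,\mathbf w'})^2d\mu+\int_{E_{i\ell}}(F^{\mathbf a,\mathbf w}-F^{\mathbf a,\mathbf w'})^2d\mu\Big],\tag{4.6}$$

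where $\mathbf w'$ is an independent copy of $\mathbf w$. From (4.1) we also have

$$\mathbb E_\ell\sum_i\mu(E_{i\ell})\le CBm\log n/d.\tag{4.7}$$

Put $\Delta=\langle\mathbf u,\mathbf w-\mathbf w'\rangle$. For fixed $\mathbf w,\mathbf w'$, this is a centered normal variable with standard deviation at most $6\epsilon$.

*Step 4: arbitrary links.* By Lemma 3.2(1), the first integral in (4.6) is at most $CK\beta^2\epsilon^2$. The second is at most $4\beta^2\mu(E_{i\ell})$. Thus

$$cD\le1+K\beta^2\epsilon^2n+\beta^2Bm\log n/d.$$

Since $D\ge2m\ge10\log n$, the term $1$ can be absorbed for large $n$. This proves (2).

*Step 5: monotone links.* For the first integral in (4.6), condition on the projection of $\mathbf u$ orthogonal to $\mathbf e$. This fixes $t=\langle\mathbf u,\mathbf a\rangle$ and $\Delta$, while $b=\langle\mathbf u,\mathbf w'\rangle$ has a density bounded by one. Parts (1) and (3) of Lemma 3.2 give

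$$\int\big(\widetilde\vartheta(t,b+\Delta)-\widetilde\vartheta(t,b)\big)^2db\le C\beta\sqrt K|\Delta|\cdot3\beta|\Delta|.$$

So the first integral is at most $C\sqrt K\beta^2\epsilon^2$.

For the second, let $r=\mathbf 1_{E_{i\ell}}\,\mathrm{sign}(\Delta)$, which does not depend on $\mathbf a$. Monotonicity gives

$$\int_{E_{i\ell}}(F^{\mathbf a,\mathbf w}-F^{\mathbf a,\mathbf w'})^2d\mu\le2\beta\Big|\int r\,(F^{\mathbf a,\mathbf w}-F^{\mathbf a,\mathbf w'})\,d\mu\Big|.$$

Replace each $F$ on the right by $\widetilde F$. By Lemma 3.3, applied on each translate of $W_\ell$, this changes the integral by at most $2\tau$ on average over $\mathbf a$. Lemma 3.2(1) then bounds the mean of the right side by

$$C\beta^2\sqrt K\int_{E_{i\ell}}|\Delta|\,d\mu+4\beta\tau.$$

Splitting at $|\Delta|=12\epsilon\sqrt{\log n}$ shows that $\int_{E_{i\ell}}|\Delta|\,d\mu\le12\epsilon\sqrt{\log n}\,\mu(E_{i\ell})+n^{-2}$. As $K\le\log n$, the second integral in (4.6) has mean over $\mathbf a$ at most $C\beta^2\epsilon\,\mu(E_{i\ell})\log n+C/n$. With (4.7), we obtain

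$$cD\le1+\sqrt K\beta^2\epsilon^2n+\beta^2\epsilon\,Bm\log^2n/d.$$

Absorbing the term $1$ as before proves (1). □

Taking $K=\lceil10/\delta\rceil$ and $K=\lfloor\log n\rfloor$ gives the two forms announced in the introduction.

**Corollary 4.3.** *Let $\theta$ be monotone with $0<\beta\le1-2\kappa$, let $d\ge64s$, and let $0<\epsilon\le1/12$. Suppose that a $B$-bit additive estimator has error at most $\epsilon$ with probability at least $2/3$ throughout $\mathcal X(s_1,s_2)$.*

*(1) Fix $\delta\in(0,1)$. If $s_1\ge n^\delta$ and $n\ge n_0(\kappa,\delta)$, then*

$$n\ge c(\kappa,\delta)\frac{D}{\beta^2\epsilon^2}\qquad\text{or}\qquad B\ge n^{-\delta}\frac{dD}{\beta^2\epsilon}.$$

*(2) If $s_1\ge1000\log n$ and $n\ge n_0(\kappa)$, then*

$$n\ge\frac{cD}{\beta^2\epsilon^2\sqrt{\log n}}\qquad\text{or}\qquad B\ge\frac{c\,dD}{\beta^2\epsilon\log^3n}.$$

Part (1) recovers both terms in the bound of Zhu & Gu. Below the bit threshold, each strong entry costs order $\epsilon^{-2}$ samples, and each weak entry costs a further factor of $\log(d/s_2)$. This holds for each admissible link separately, even if the sketch is designed for that link.

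## 5. Tightness

We give three estimators that show how close Theorem 4.2 is to the truth. They use known techniques, and we include proofs in order to track the number of bits. Constants in this section are universal unless stated otherwise. Features are rounded as in Section 3.2.

### 5.1. First Moments

The following is the rate of Zhu & Gu (2015), obtained here by hard thresholding.

**Proposition 5.1.** *If $\gamma>0$ and $n\ge Cs_1\log d/\gamma^2$, there is an additive estimator with $B=O(d\log(nd))$ whose error on $\mathcal X(s_1,s_2)$ is at most $C\gamma^{-1}\sqrt{(s_1+s_2\log d)/n}$ with probability at least $0.9$. If $s_2=0$, it also recovers the support on this event.*

*Proof.* We have $\mathbb E[y_i\mathbf u_i]=\gamma\mathbf x^*$, and the coordinates of $y_i\mathbf u_i$ are sub-Gaussian. Put $\lambda=C\sqrt{\log d/n}$. With probability at least $0.9$, the rounded average satisfies $\|\mathbf v-\gamma\mathbf x^*\|_\infty\le\lambda$ and has Euclidean error at most $C\sqrt{s_1/n}$ on the strong entries.

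Set to zero all entries of magnitude at most $\lambda$. Every strong entry survives, every entry off the support is removed, and each weak entry has error at most $2\lambda$. Normalizing gives the claim. □

Suppose that $s_2\le d^{1-\delta}$ and $\epsilon^2\le1/\log d$. For any fixed link with $\gamma>0$ covered by Corollary 4.3(1), the sample threshold is then attained up to a constant. For sign flips, the dependence on $\gamma$ also matches as the flip probability tends to $1/2$.

### 5.2. Raw Samples

The next estimator is empirical risk minimization, as in Massart & Nédélec (2006).

**Proposition 5.2.** *Let $\theta=\beta\,\mathrm{sign}$ and $n\ge Cs\log(nd)/(\beta^2\epsilon)$. There is an additive estimator with $B=O(nd\log(nd))$ that recovers each $s$-sparse unit vector to error $\epsilon$ with probability at least $2/3$.*

*Proof.* Store each label and each rounded vector $\widetilde{\mathbf u}_i$ in its own slot. Outside the negligible clipping event, $\|\widetilde{\mathbf u}_i-\mathbf u_i\|_2\le\eta:=(nd)^{-2}$. Maximize the score $\sum_iy_i\,\mathrm{sign}\langle\widetilde{\mathbf u}_i,\mathbf z\rangle$ over an $\eta$-net of the $s$-sparse unit vectors. The net can be chosen with at most $(3d/\eta)^s$ points.

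With probability $1-O(n\eta)$, the net point nearest to $\mathbf x^*$ reproduces all the noiseless signs. A point at distance greater than $\epsilon$ disagrees with each noiseless sign with probability $q\ge\epsilon/\pi-O(\eta)\ge\epsilon/4$. By Chernoff's bound, it scores at least as well as the noiseless signs with probability at most

$$\big(1-q+q\sqrt{1-\beta^2}\big)^n\le e^{-n\beta^2\epsilon/8}.$$

A union bound over the net finishes the proof. □

Thus the bit threshold in Corollary 4.3(2) is attained up to logarithmic factors.

For example, fix a flip probability in $(0,1/2)$, and take strong signals with $s=d^{1/4}$ and $\epsilon=d^{-1/4}$. For every sketch size between $Cd\log d$ and $d^{3/2-\delta}$ bits, the optimal number of samples is $\Theta(d^{3/4})$, with constants depending on $\delta$ and the flip probability. With $\widetilde O(d^{3/2})$ bits, it drops to $\widetilde O(d^{1/2})$.

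### 5.3. Higher Moments

The factor $\sqrt K$ in Theorem 4.2 reflects a real gain. To show this, we use a polynomial version of localization (Awasthi et al., 2017).

**Proposition 5.3.** *Let $\theta=\beta\,\mathrm{sign}$, $s_2=0$ and $n\ge Cs(K+\log d)/\gamma^2$, where $K\ge1$ is an integer. Put $M=\binom{d+K}{K}$. There is an additive estimator with $B=O(M\log(nM))$ whose error on $\mathcal X(s,0)$ is at most $C\gamma^{-1}K^{-1/4}\sqrt{s/n}$ with probability at least $2/3$.*

*Proof.* On the first half of the data, use Proposition 5.1. With probability at least $0.9$, this gives the support $S$ and a unit vector $\mathbf z$ supported on $S$ with $\|\mathbf z-\mathbf x^*\|_2^2\le1/(3K)$. On the second half, average $y$ times each orthonormal $d$-variate Hermite polynomial of degree at most $K$.

Let $p=\sum_{k<K}h_k(0)h_k$. Since $h_{2j}(0)^2=4^{-j}\binom{2j}j$ and $h_{2j+1}(0)=0$, the number $\sigma=\mathbb E\,p(g)^2=\sum_{k<K}h_k(0)^2$ is of order $\sqrt K$. Let $\Pi$ be the projection onto the vectors supported on $S$ and orthogonal to $\mathbf z$. From the stored moments, the decoder computes the second-half average $\widehat{\mathbf v}$ of

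$$\frac{y\,p(\langle\mathbf u,\mathbf z\rangle)\,\Pi\mathbf u}{\gamma\sigma}.$$

By Parseval's identity, the rounding error is $O(\gamma^{-1}n^{-2})$. Given the first half, $\widehat{\mathbf v}$ has total variance at most $Cs/(\gamma^2\sigma n)$. Gaussian integration by parts shows that its mean is

$$\frac{\Pi\mathbf x^*}{\sigma}\,\mathbb E\big[p(\langle\mathbf u,\mathbf z\rangle)\mid\langle\mathbf u,\mathbf x^*\rangle=0\big]=\Psi(\Pi\mathbf x^*),\qquad\Psi(\mathbf w)=\frac{\mathbf w}\sigma\sum_{k<K}h_k(0)^2(1-\|\mathbf w\|_2^2)^{k/2}.$$

Consider the ball $\|\mathbf w\|_2^2\le1/(3K)$ in the range of $\Pi$. It contains $\Pi\mathbf x^*$. On this ball, the Jacobian of $\Psi$ differs from the identity by at most $\frac32K\|\mathbf w\|_2^2\le\frac12$ in operator norm. A minimizer $\widehat{\mathbf w}$ of $\|\Psi(\mathbf w)-\widehat{\mathbf v}\|_2$ over the ball therefore satisfies

$$\|\widehat{\mathbf w}-\Pi\mathbf x^*\|_2\le4\|\widehat{\mathbf v}-\Psi(\Pi\mathbf x^*)\|_2.$$

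Output $\sqrt{1-\|\widehat{\mathbf w}\|_2^2}\,\mathbf z+\widehat{\mathbf w}$ and apply Chebyshev's inequality. □

For a fixed flip probability in $(0,1/2)$, this has three consequences.

First, the factor $\sqrt K$ in Theorem 4.2(1) cannot be improved. Take $200\le K\le\log n$, $s=s_1=2m$ and $d=64s$, and apply Proposition 5.3 with degree $\lfloor K/100\rfloor$. The number of moments is at most $(e^{12}n^{5/K})^{K/100}\le n^{0.17}$. The error $\epsilon$ satisfies $n\asymp s/(\sqrt K\epsilon^2)$, and the bit threshold for this error exceeds $n^{0.49}$ for large $n$. So the sample threshold is attained by a sketch far below the bit threshold.

Second, some lower bound on $s_1$ is necessary. For fixed $s$ and $d$, degree $\lfloor n^{1/(5d)}\rfloor$ gives error $O(n^{-1/2-1/(20d)})$ with $O(n^{1/5}\log n)$ bits. Both alternatives in Corollary 4.3(2) then fail.

Third, the barrier comes from fixing the features in advance. If the second half of the data is processed after $\mathbf z$ is known, only the $s$ coordinates of $\widehat{\mathbf v}$ need to be stored. For $n\ge Cs\log d/\gamma^2$, taking $K\asymp n/s$ gives error $O((s/n)^{3/4})$ in one pass, with $O(d\log(nd))$ stored bits. Additive sketches can therefore need polynomially more samples than streaming algorithms of the same size.

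## 6. Conclusions

For Gaussian measurements, monotone links bounded away from $\pm1$ and polynomially many strong entries, we showed that additive estimators need order $(s_1+s_2\log(d/s_2))/\epsilon^2$ samples unless they use nearly $ds/\epsilon$ bits. Below that size, no change of penalty, features or decoder improves on this rate. Under sign flips, that size is enough to hold the samples of a decoder with rate $1/\epsilon$.

Our proof needs label noise, both in (3.1) and in the construction of the surrogate link. Whether the same dichotomy holds for noiseless signs remains open.

## References

Acharya, J., Bhattacharyya, A., and Kamath, P. Improved bounds for universal one-bit compressive sensing. In *ISIT*, 2017.

Awasthi, P., Balcan, M.-F., and Long, P. M. The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, 63(6), 2017.

Balle, B., Bell, J., Gascón, A., and Nissim, K. The privacy blanket of the shuffle model. In *CRYPTO*, 2019.

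Boufounos, P. T. and Baraniuk, R. G. 1-bit compressive sensing. In *CISS*, 2008.

Brown, G., Bun, M., and Smith, A. Strong memory lower bounds for learning natural models. In *COLT*, 2022.

Chen, J., Mazumdar, A., and Yuan, M. Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals. arXiv:2607.06750, 2026.

Dagan, Y. and Feldman, V. Interaction is necessary for distributed learning with privacy or communication constraints. In *STOC*, 2020.

Diakonikolas, I., Kane, D. M., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

Dirksen, S. and Mendelson, S. Robust one-bit compressed sensing with partial circulant matrices. arXiv:1812.06719, 2018.

Gribonval, R., Chatalic, A., Keriven, N., Schellekens, V., Jacques, L., and Schniter, P. Sketching datasets for large-scale learning (long version). arXiv:2008.01839, 2020.

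Huggins, J. H., Adams, R. P., and Broderick, T. PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference. In *NIPS*, 2017.

Jacques, L., Laska, J. N., Boufounos, P. T., and Baraniuk, R. G. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Transactions on Information Theory*, 59(4), 2013.

Massart, P. and Nédélec, É. Risk bounds for statistical learning. *Annals of Statistics*, 34(5), 2006.

Matsumoto, N. and Mazumdar, A. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. In *FOCS*, 2022.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Plan, Y. and Vershynin, R. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Transactions on Information Theory*, 59(1), 2013.

Plan, Y. and Vershynin, R. The generalized Lasso with non-linear observations. *IEEE Transactions on Information Theory*, 62(3), 2016.

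Plan, Y., Vershynin, R., and Yudovina, E. High-dimensional estimation with geometric constraints. *Information and Inference*, 6(1), 2017.

Sharan, V., Sidford, A., and Valiant, G. Memory-sample tradeoffs for linear regression with small error. In *STOC*, 2019.

Shen, J. One-bit compressed sensing via one-shot hard thresholding. arXiv:2007.03641, 2020.

Steinhardt, J. and Duchi, J. Minimax rates for memory-bounded sparse linear regression. In *COLT*, 2015.

Thrampoulidis, C., Abbasi, E., and Hassibi, B. LASSO with non-linear measurements is equivalent to one with linear measurements. In *NIPS*, 2015.

Zhang, L., Yi, J., and Jin, R. Efficient algorithms for robust one-bit compressive sensing. In *ICML*, 2014.

Zhu, R. and Gu, Q. Towards a lower sample complexity for robust one-bit compressed sensing. In *ICML*, 2015.
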